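# How many arcs are needed for rotationally equivariant quantile regression on the circle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular quantiles depend on the choice of origin, and this has been given as a reason for estimating the whole conditional density instead. We ask whether a better definition can remove the defect at no statistical cost. We consider all Borel, rotationally equivariant rules that assign to a circular density a union of at most $k$ arcs with prescribed probability. There are $d$ covariates on a compact domain, the design density is bounded away from zero and infinity, and the conditional density is positive and of class $C^s$. Some such rule can be estimated at the euclidean rate $\delta_n=n^{-s/(2s+d)}$ in every $L^r$, $r<\infty$, locally around a dense set of models, if and only if $2k>d$. The same threshold governs uniform consistency. If $d\ge 2k$, the best order of the $r$th power risk attainable on a dense set is $\delta_n^r$, $\delta_n^{2k}\log n$ or $\delta_n^{2k}$, according as $r<2k$, $r=2k$ or $r>2k$. An explicit rule and a local polynomial estimator attain these orders. For $d\ge2k$ and large $r$, every such rule is harder to estimate than the conditional density on an open set of models.

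**Keywords:** Borsuk–Ulam theorem; circular data; conditional quantiles; equivariance; local polynomials; minimax rates.

**AMS Subject Classification:** 62G08; 62G20; 62H11

## 1. Introduction

A direction in the plane becomes a number only after a zero direction has been selected. That selection is a convention, so a summary of a circular distribution ought to rotate with the distribution. Quantiles obtained by accumulating probability from a fixed origin do not. This matters whenever a direction is to be predicted, as when a range of likely wind directions is reported for each site or wind speed.

Di Marzio, Fensore, Panzera and Taylor [1] take this lack of equivariance as a motivation for estimating circular conditional densities, which they do by the local polynomial method of [2]. Conditional mean directions are treated in [3, 4], and conditional quantiles in [5]. Origin-free quantile regions have also been proposed, built around a median [6] or by measure transportation [7].

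On the real line, quantiles are cheaper than densities. With $d$ covariates and $s$ derivatives they can be estimated at the regression rate $n^{-s/(2s+d)}$ [8], against $n^{-s/(2s+d+1)}$ for the density. The argument of [1] therefore raises a question. Is there an equivariant definition of a circular quantile region that keeps this advantage?

The present paper answers the question by optimizing over the definition as well as the estimator. We work with positive smooth conditional densities, a design density bounded above and below, and regions that depend only on the conditional law at the covariate value. For regions of at most $k$ arcs, the euclidean rate is attainable in all $L^r$ norms, $r<\infty$, on a dense set of models exactly when
$$k>d/2 .$$
Otherwise we find the best attainable rate for each $r$. With two covariates, for example, every equivariant single arc, median or quantile has an open set of models near which it cannot be estimated consistently in the supremum norm, whereas two arcs suffice. The lower bounds assume no continuity of the definition. They also do not come from uniform or periodic distributions, which are excluded from our model.

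The closest earlier work is topological. Ellis [9] shows that location statistics for directional data must have singularities, and bounds the size of the singular set at a fixed sample size. Dym, Lawrence and Siegel [10] show that point clouds cannot be continuously put in a canonical orientation, and remedy this with weighted families of orientations. Our extra arcs play a similar role. Slow rates for particular location functionals at or near special distributions are studied in [11, 12]. We know of no earlier minimax bound valid for all equivariant definitions, nor of the threshold above.

The proofs borrow Assouad's method [13], the Borsuk–Ulam theorem for circle actions, and the ball construction of Jerrard [14] and Sandier [15]. A planar energy like the one in our Lemma A.5 is analysed in [16]. The optimal rule uses sum-of-norms clustering [17, 18].

Section 2 defines the rules and estimators. Section 3 gives the lower and upper bounds, and Section 4 an example. Proofs are in the Appendix.

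## 2. Equivariant quantile regions and their local polynomial estimators

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathbb U$ be a product of $d\ge1$ factors, each equal to $\mathbb T$ or $[-1,1]$. As in [1], put $\Psi(u)=\sin u$ on a circular factor and $\Psi(u)=u$ on a linear one. We observe independent copies $(U_1,\Theta_1),\dots,(U_n,\Theta_n)$ of a $\mathbb U\times\mathbb T$-valued pair. The density of $U$ is fixed and bounded away from zero and infinity. The density of $\Theta$ given $U=u$ is denoted by $f_u$.

Fix an integer $s\ge1$, and let $\|\cdot\|$ be the $C^s$ norm on $\mathbb T$ or on $\mathbb U\times\mathbb T$. Rotations act on sets and functions by $R_aA=A+a$ and $R_ap=p(\cdot-a)$. Let $\mathcal P$ be the set of positive $C^s$ densities with $R_ap\ne p$ for all $a\neq0$ in $\mathbb T$. The set of models is
$$\mathcal F=\{f\in C^s(\mathbb U\times\mathbb T): f_u\in\mathcal P\text{ for every }u\}.$$
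It is open and dense among positive $C^s$ conditional densities (Lemma A.1).

Let $D(A,B)$ be the Lebesgue measure of the symmetric difference of $A,B\subset\mathbb T$. Let $\mathcal A_k$ be the space of unions of at most $k$ arcs, modulo null sets, with metric $D$.

**DEFINITION 2.1** *A $k$-arc rule is a Borel map $T:\mathcal P\to\mathcal A_k$ such that*

*i) $T(R_ap)=R_aT(p)$ for all $a$ and $p$;*

*ii) for each $M$, the length of $T(p)$ is bounded away from $0$ and $2\pi$ on $\{p:\max p\le M\}$.*

*The rule has level $\alpha\in(0,1)$ if $\int_{T(p)}p=\alpha$ for all $p$. In that case ii) is automatic.*

An equivariant mean, median, mode or quantile becomes a one-arc rule if we identify a point with the half circle centred at it. Then $D$ is twice the angular distance.

We now construct the rule that will prove optimal. Fix $\alpha,\varepsilon\in(0,1)$. For a finite signed measure $Q$ of total mass one, put $m_j(Q)=\int e^{\mathrm ij\theta}\,dQ$ and $m(Q)=(m_1,\dots,m_k)\in\mathbb C^k$. We identify densities with their measures. If $m(Q)\ne0$, set
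$$z_1=m_1,\qquad z_j=(\varepsilon-|m_1|)_+\,m_j\quad(2\le j\le k),\qquad \xi=z/|z| .$$
Let $w_1,\dots,w_k\in\mathbb C$ be the roots of $w^k-\xi_1w^{k-1}-\dots-\xi_k$. They rotate with $Q$, but are not Lipschitz functions of $\xi$ where they collide. We therefore replace them by
$$(y_1,\dots,y_k)=\operatorname*{argmin}_{y\in\mathbb C^k}\Big\{\frac12\sum_i|y_i-w_i|^2+\gamma\sum_{i<j}|y_i-y_j|\Big\},\qquad\gamma=\frac1{4k^2}.\tag{1}$$
With $\operatorname{dist}$ denoting angular distance, define
$$S_\xi(\theta)=\min_i\{\operatorname{dist}(\theta,\arg y_i)-8\pi k|y_i|\},$$
$$A(Q)=\{\theta:S_\xi(\theta)\le c_Q\},\qquad c_Q=\inf\{c:Q(S_\xi\le c)\ge\alpha\}.\tag{2}$$
A point $y_i=0$ never attains the minimum, so its argument is immaterial. If $m(Q)=0$, put $A(Q)=\mathbb T$.

Set $T_k(p)=A(p)$ when $m(p)\neq0$. For the remaining $p\in\mathcal P$, the integers $j\ge1$ with $m_j(p)\ne0$ have greatest common divisor one. In a fixed enumeration, take the first finitely supported integer sequence $(b_j)$ that is supported on these integers and has $\sum jb_j=1$. Let $T_k(p)$ be the arc of probability $\alpha$ centred at $\arg\prod m_j(p)^{b_j}$.

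Then $T_k$ is a $k$-arc rule of level $\alpha$, and its regions are nested in $\alpha$. If $|m_1(p)|\ge\varepsilon$, the solution of (1) is $(1-(k-1)\gamma,\gamma,\dots,\gamma)\,\xi_1$. So $T_k(p)$ is the single arc centred at the mean direction unless the mean resultant length is below $\varepsilon$.

For estimation, let $b(v)$ be the vector of monomials of degree at most $s-1$ in $\Psi(v_1)/h,\dots,\Psi(v_d)/h$. Let $I_i(u)$ indicate that every coordinate of $U_i$ is within $h$ of that of $u$. The local polynomial weights are
$$W_i(u)=b(0)^\top\Big\{\sum_jI_j(u)\,b(U_j-u)b(U_j-u)^\top\Big\}^{-1}b(U_i-u)\,I_i(u),$$
with $W_i=1/n$ if the matrix is singular. Our estimator is
$$\hat A(u)=A(\hat P_u),\tag{3}$$
where $\hat P_u$ puts mass $W_i(u)$ at $\Theta_i$. Convolving $\hat P_u$ with a circular kernel instead gives a density estimator of the type studied in [1].

## 3. Asymptotics

For $1\le r<\infty$, the local minimax risk of a rule $T$ at $f\in\mathcal F$ is
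$$\mathcal M_n(T,f,\eta)=\inf_{\tilde A}\ \sup_{g\in\mathcal F,\ \|g-f\|\le\eta}\mathrm E_g\int_{\mathbb U}D^r\big(\tilde A(u),T(g_u)\big)\,du .$$
The infimum is over all jointly measurable set-valued estimators, with no restriction on their shape. For $r=\infty$, here and below, an integral of $r$th powers is replaced by the essential supremum. Put $\delta_n=n^{-s/(2s+d)}$ and
$$\psi(t)=\begin{cases}t^r& \text{if } r<\infty,\text{ and either } d<2k\text{ or }r<2k,\\ t^{2k}\log(1/t)&\text{if } d\ge2k,\ r=2k,\\ t^{2k}&\text{if } d\ge2k,\ 2k<r<\infty,\\ 1&\text{if } d\ge 2k,\ r=\infty.\end{cases}$$

Let $\mathcal F_k$ be the set of $f\in\mathcal F$ for which the derivative of $u\mapsto m(f_u)\in\mathbb R^{2k}$ has rank $2k$ at each zero. For $d<2k$ this means that there are no zeros.

### 3.1. *Arbitrary rules*

Let $B_\varrho$ be the closed ball of radius $\varrho$ about the origin of $\mathbb C^k=\mathbb R^{2k}$. "Smooth" will mean $C^\infty$ in all variables jointly. For $d\ge2k$, a *vortex model* is one of the form
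$$f_u=F\big(3\Psi(u_1),\dots,3\Psi(u_{2k})\big),$$
where $F:B_{6k}\to\mathcal P$ is smooth and
$$F(e^{\mathrm ia}x)=R_aF(x)\qquad\text{for all $a$ and all }|x|\ge1.\tag{4}$$

**THEOREM 3.1** *Let $T$ be any $k$-arc rule.*

*(a) If $r<\infty$, then $\liminf_n\mathcal M_n(T,f,\eta)/\delta_n^r>0$ for every $f\in\mathcal F$ and $\eta>0$.*

*(b) If $d\ge2k$ and $2k\le r\le\infty$, then $\liminf_n\mathcal M_n(T,f,\eta)/\psi(\delta_n)>0$ for every vortex model $f$ and every $\eta>0$. There are vortex models in $\mathcal F_k$.*

*(c) If $d\ge2k$ and $2k\le r\le\infty$, there is a nonempty open set $\mathcal O\subset\mathcal F$, depending on $T$ and $r$, such that*
$$\limsup_n\mathcal M_n(T,f,\eta)/\psi(\delta_n)>0\qquad\text{for every }f\in\mathcal O\text{ and }\eta>0 .$$

*Proof.* See Appendix. ∎

Part (b) gives models that are difficult for all rules at once. Part (c) shows that no rule, however irregular, can confine the difficulty to a nowhere dense set of models.

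### 3.2. *The optimal rule and the number of arcs*

**THEOREM 3.2** *The set $\mathcal F_k$ is open and dense in $\mathcal F$. Consider estimator (3) with $h=n^{-1/(2s+d)}$. For each $f\in\mathcal F_k$ there is $\eta>0$ such that, for every $r<\infty$,*
$$\sup_{g\in\mathcal F,\ \|g-f\|\le\eta}\mathrm E_g\int_{\mathbb U}D^r\big(\hat A(u),T_k(g_u)\big)\,du=O\big(\psi(\delta_n)\big).$$
*If $d<2k$, then also, for $r=\infty$, $\mathcal M_n(T_k,f,\eta)=O(\delta_n^\beta)$ for every $\beta<1$. Finally, for every $f\in\mathcal F$,*
$$\sup_u\mathrm E_f\Big|\int_{\hat A(u)}f_u-\alpha\Big|=O(\delta_n).$$

*Proof.* See Appendix. ∎

Thus $\psi(\delta_n)$ is the best order that any $k$-arc rule can attain on a dense set of models. Taking $r=2k$ and $r=\infty$ in Theorem 3.1(c), and combining with Theorem 3.2, gives the following

**COROLLARY 3.3** *For any $\alpha\in(0,1)$, the following are equivalent:*

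*i) $2k>d$;*

*ii) some $k$-arc rule $T$ of level $\alpha$ has, for each $r<\infty$, a dense set of $f$ at which $\mathcal M_n(T,f,\eta)=O(\delta_n^r)$ for some $\eta>0$;*

*iii) some $k$-arc rule $T$ of level $\alpha$ has, for $r=\infty$, a dense set of $f$ at which $\mathcal M_n(T,f,\eta)\to0$ for some $\eta>0$.*

The conditional density meets no such obstruction. A standard calculation, recalled in the Appendix, gives an estimator with
$$\mathrm E_g\iint|\hat f_u(\theta)-g_u(\theta)|^r\,d\theta\,du=O\big(n^{-rs/(2s+d+1)}\big),\tag{5}$$
uniformly over bounded subsets of $\mathcal F$. Suppose that $d\ge2k$ and $2k\{1+1/(2s+d)\}<r<\infty$. Then (5) is smaller than $\psi(\delta_n)$ by a power of $n$. At the models in Theorem 3.1(b) and (c), the euclidean ordering of quantiles and densities is therefore reversed.

These results concern locating a region. Its coverage can be controlled at rate $\delta_n$ for all $k$ and $d$; compare [19], where coverage also has the regression rate. We do not claim that the regions $T_k$ are shortest, and the constants depend on $f$. One can also evade the lower bounds by cutting the circle at a single data-driven origin common to all $u$, but the region at $u$ is then no longer a function of $f_u$ alone.

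### 3.3. *Rules defined by a loss*

Quantile regression is usually formulated as minimization of an expected loss. On the circle this has a further cost, even with one covariate. For a real function $\rho\in L^1(\mathbb T)$, put $L_p(a)=\int\rho(\theta-a)p(\theta)\,d\theta$.

**THEOREM 3.4** *Let $T$ be a one-arc rule such that the midpoint of $T(p)$ minimizes $L_p$ for every $p$. If*

*i) $\rho$ has no period smaller than $2\pi$;*

*ii) $\rho$ is not almost everywhere of the form $c_0+c_1\cos(\theta-c_2)$;*

*then, for every $d\ge1$, there is a nonempty open set of $f\in\mathcal F$ on which*
$$\liminf_n\mathcal M_n(T,f,\eta)/\delta_n>0\qquad\text{for all }r<\infty\text{ and }\eta>0 .$$

*Proof.* See Appendix. ∎

This covers the circular median, the intrinsic mean, and the minimizer of the check function of the signed angular residual. Take $d=1$ and $s=r=2$, as in [1]. On an open set of models these targets have integrated squared risk at least of order $n^{-2/5}$, while the whole conditional density has risk $O(n^{-2/3})$.

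## 4. Example

Let $U\in[-1,1]^2$ be position relative to the eye of a cyclone. For $|u|\ge1/3$, let the wind direction be von Mises with mean $\arg u+\pi/2$ and a fixed positive concentration. Fill in the core in any smooth way that gives an element of $\mathcal F$. This is a vortex model with $k=1$. By Theorem 3.1(b), no equivariant single arc can be estimated consistently in the supremum norm over a neighbourhood of it.

If the first two trigonometric moments have no common zero, the rule $T_2$ is estimated at the euclidean rate. It is one arc wherever $|m_1|\ge\varepsilon$. At a zero of $m_1$ it consists of two opposite arcs, centred on the axis determined by $m_2$. Table 1 compares the orders.

*Table 1. Orders of the $r$th power risk for $s=2$. The first two rows are the best orders attainable on a dense set of models.*

| Target | $d=1,\ r=2$ | $d=2,\ r=2$ | $d=2,\ r=4$ |
|---|---|---|---|
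| Best one-arc rule | $n^{-4/5}$ | $n^{-2/3}\log n$ | $n^{-2/3}$ |
| Best two-arc rule | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/3}$ |
| Median (lower bound on an open set) | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Density (upper bound at every model) | $n^{-2/3}$ | $n^{-4/7}$ | $n^{-8/7}$ |

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or $t$. Since $\mathcal M_n$ is nondecreasing in $\eta$, we always take $\eta$ so small that all conditional densities within $\eta$ of $f$ lie in $\mathcal F$ and share a positive lower bound. Put $\Lambda_a=\operatorname{diag}(e^{\mathrm ia},\dots,e^{\mathrm ika})$.

**LEMMA A.1** *The sets $\mathcal F$ and $\mathcal F_k$ are open and dense among positive $C^s$ conditional densities.*

*Proof.* A density invariant under a nontrivial rotation is invariant under one with angle in $[\pi/2,3\pi/2]$. Such densities therefore form a closed set. Compactness of $\mathbb U$ shows that $\mathcal F$ is open, and likewise $\mathcal F_k$.

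Fix $d+1$ distinct primes. A density invariant under a nontrivial rotation is invariant under $R_{2\pi/q}$ for some prime $q$. Its moments then vanish at $d$ or more of the fixed primes. A smooth map $\mathbb U\to\mathbb C^d$ has a null range. Hence adding a suitable small trigonometric polynomial in $\theta$ to a smooth positive conditional density puts it in $\mathcal F$.

For smooth $f\in\mathcal F$, Sard's theorem gives arbitrarily small regular values of $u\mapsto m(f_u)$. Subtracting the mean-zero trigonometric polynomial of degree $k$ with these moments puts $f$ in $\mathcal F_k$. ∎

**LEMMA A.2** *Given $f,\eta,M$, there are $c,C$ such that the following holds for all large $n$. If $g\in\mathcal F$, $\|g-f\|\le\eta/2$, $\|e\|\le M$, $\int e_u(\theta)\,d\theta=0$ for all $u$, and $0<t\le c\delta_n$, then*
$$\int_{\mathbb U}D^r\big(T(g_u+te_u),T(g_u)\big)\,du\le C\,\mathcal M_n(T,f,\eta).$$

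*Proof.* Let $J=\lceil n^{1/(2s+d)}\rceil$. Cut each factor of $\mathbb U$ into $2J$ equal intervals, and divide the resulting cells into $2^d$ classes by the parities of their indices. Fix a class. For its cells choose smooth functions $0\le\chi_l\le1$ with disjoint supports of volume at most $CJ^{-d}$, such that $\chi_l=1$ on cell $l$ and $\|\chi_l\|\le CJ^s$. For binary vectors $\omega$ put
$$g^\omega=g+t\sum_l\omega_l\chi_le .$$
For small $c$, each $g^\omega$ is within $\eta$ of $f$. If $\omega$ and $\omega'$ differ in one place, the Kullback–Leibler divergence between the sample laws is at most $Cnt^2J^{-d}\le1/2$. Their total variation distance is then at most $1/2$.

For $u$ in cell $l$ the target is $T(g_u+t\omega_le_u)$. Pair the vectors that differ only at $l$. The triangle inequality shows that, for any estimator, the average over $\omega$ of $\mathrm E_{g^\omega}D^r(\tilde A(u),T(g^\omega_u))$ is at least
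$$2^{-r-1}D^r\big(T(g_u+te_u),T(g_u)\big).$$
Integrate over $u$ and sum over the classes. For $r=\infty$, use this pointwise bound with exponent one. By Fubini's theorem, the expected loss at almost every $u$ is at most the expected essential supremum. ∎

**LEMMA A.3** *Let $\Phi(A)=(\int_Ae^{\mathrm ij\theta}d\theta)_{j=1}^k$. For a $k$-arc rule $T$, the unit vector $\varphi_T(p)=\Phi(T(p))/|\Phi(T(p))|$ is well defined, and $\varphi_T(R_ap)=\Lambda_a\varphi_T(p)$. For each $M$ there is $C$ such that*
$$|\varphi_T(p)-\varphi_T(q)|\le C\,D(T(p),T(q))\qquad\text{whenever }p,q\le M .$$

*Proof.* We use the classical Sturm–Hurwitz argument. Let $A\in\mathcal A_k$ have length $|A|\in(0,2\pi)$ and endpoints $\theta_1,\dots,\theta_{2l}$, where $l\le k$. With the right sign, $\pm\prod_i\sin\{(\theta-\theta_i)/2\}$ is a trigonometric polynomial of degree $l$ that is positive inside $A$ and negative outside. Its inner product with the mean-zero function $1_A-|A|/2\pi$ is positive, so $\Phi(A)\ne0$.

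The space $\mathcal A_k$ is compact and $\Phi$ is Lipschitz. By Definition 2.1 ii), $|\Phi(T(p))|$ is thus bounded below for $p\le M$. The claims follow. ∎

Below, $\mathbb T$ acts on the unit sphere $S^{2j-1}\subset\mathbb C^j$ by scalar multiplication.

**LEMMA A.4** *(i) Let $\mathbb T$ act continuously on a space $X$. If a continuous equivariant map $G:S^{2j-1}\to X$ extends continuously to the unit ball, there is a continuous equivariant map $S^{2j+1}\to X$.*

*(ii) If $G:S^{2k-1}\to\mathbb C^k\setminus\{0\}$ is continuous and $G(e^{\mathrm ia}x)=\Lambda_aG(x)$, then $G/|G|$ has nonzero degree.*

*Proof.* For (i), send $(x,\sqrt{1-|x|^2}\,e^{\mathrm ia})$ to $a\cdot G(e^{-\mathrm ia}x)$. This does not depend on $a$ when $|x|=1$.

For (ii), suppose that the degree is zero. Then $G$ extends to the ball without zeros, and (i) gives an equivariant map $S^{2k+1}\to\mathbb C^k\setminus\{0\}$. This is a nowhere vanishing section of $H\oplus H^2\oplus\dots\oplus H^k$, where $H$ is the hyperplane bundle over $\mathbb{CP}^k$. No such section exists, because the top Chern number of this bundle is $k!$; see [20]. ∎

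**LEMMA A.5** *Let $d\ge2k$ and $2k\le r\le\infty$. Let $F:B_4\to\mathcal P$ be continuous, satisfy (4), and have values bounded by $M$. There are $c,t_0>0$, depending only on $T,k,r,M$, such that for $0<t\le t_0$*
$$\int_{B_1}\int_{B_3}D^r\big(T(F(x+tb)),T(F(x))\big)\,dx\,db\ge c\,\psi(t).$$

*Proof.* Put $N=2k$ and $\varphi=\varphi_T\circ F$. By Lemma A.3 it suffices to bound from below
$$\omega_r=\int_{B_1}\int_{B_3}|\varphi(x+tb)-\varphi(x)|^r\,dx\,db .$$
Let $\zeta$ be a smooth radial probability density supported in $B_1$, and let $V(x)=\int\varphi(x+tb)\zeta(b)\,db$. Then $V$ is smooth and $|V|\le1$. Also $V(e^{\mathrm ia}x)=\Lambda_aV(x)$ for $1+t\le|x|\le3$. Since $|\varphi|=1$ and $\int\nabla\zeta=0$,
$$1-|V(x)|+t|\nabla V(x)|\le C\int_{B_1}|\varphi(x+tb)-\varphi(x)|\,db .\tag{6}$$
In particular $|\nabla V|\le C/t$.

By Lemma A.4(ii), $V$ has a zero in $B_2$. So $|V|\le1/2$ on a ball of radius $ct$. Now (6) gives $\omega_r\ge ct^N$ for finite $r$, and $\omega_\infty\ge c$.

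It remains to treat $r=N$. Put
$$\mathcal E=\int_{B_3}\{|\nabla V|^N+t^{-N}(1-|V|)^N\},\qquad \ell=\log(1/t).$$
By (6), $t^N\mathcal E\le C\omega_N$. We show that $\mathcal E\ge c\ell$, following [14, 15]. We may assume $\mathcal E\le\ell$.

Let $Z=\{x\in B_{5/2}:|V(x)|\le1/2\}$, and let $x_1,\dots,x_\nu$ be a maximal $t$-separated subset of $Z$. We have $|V|\le3/4$ on disjoint balls of radius $ct$ about these points, so $\nu\le C\mathcal E\le C\ell$. Choose $R\in[2,5/2]$ at distance at least $\sigma=1/(4\nu+4)$ from every $|x_i|$. For small $t$ we have $\nu t<\sigma/4$. Hence $\partial B_R$ misses $Z$, and $V/|V|$ has nonzero degree on it by Lemma A.4(ii).

The balls of radius $t$ about the points $x_i\in B_R$ cover $Z\cap B_R$. Whenever two balls meet, replace them by one ball that contains both and whose radius is the sum of theirs. Once the balls are disjoint, dilate each about its centre by a common factor until two touch, and merge again. Stop when the radii sum to $\sigma/4$. There are finitely many dilation stages. Every ball contains a point of $B_{R-\sigma}$ and has diameter at most $\sigma/2$, so it stays inside $B_R$.

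During a dilation stage, the degrees of $V/|V|$ on the boundaries of the balls add up to its degree on $\partial B_R$. Thus one ball has nonzero degree throughout the stage. Let $\Sigma$ be its boundary when its radius is $\varrho$. Since $|V|\ge1/2$ on $\Sigma$, the integral formula for the degree gives $\int_\Sigma|\nabla V|^{N-1}\ge c$. Hölder's inequality then gives $\int_\Sigma|\nabla V|^N\ge c/\varrho$.

A stage with dilation factor $\lambda$ therefore contributes at least $c\log\lambda$ to $\mathcal E$. The annuli swept in different stages are disjoint up to null sets. Merging preserves the sum of the radii, so the product of the factors is at least $\sigma/(4\nu t)\ge c/(t\ell^2)$. Hence $\mathcal E\ge c\ell$ for small $t$. ∎

**Proof of Theorem 3.1(a).** Take a smooth $g$ within $\eta/2$ of $f$. The functions $e_u=(R_tg_u-g_u)/t$ have $C^s$ norm bounded uniformly in $t$. For small $t$, Lemma A.3 gives
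$$D\big(T(R_tg_u),T(g_u)\big)\ge c\,|(\Lambda_t-I)\varphi_T(g_u)|\ge ct .$$
Apply Lemma A.2 with $t=c\delta_n$. ∎

**Proof of Theorem 3.1(b).** Write $x(u)=(3\Psi(u_1),\dots,3\Psi(u_{2k}))$. For $b\in B_1$, apply Lemma A.2 with $g=f$, $t=c\delta_n$ and
$$e_u=\{F(x(u)+tb)-F(x(u))\}/t .$$
The image of Lebesgue measure under $u\mapsto x(u)$ has a density bounded below on $B_3$. Integrating over $b$ and using Lemma A.5 proves the bound.

For existence, let $0\le\chi_0\le1$ be smooth on $\mathbb C^k$, equal to one on $B_{1/2}$ and zero for $|x|\ge1$. For $1\le j\le k$ and a small $\tau>0$, put
$$c_j=x_j^j-\tau\chi_0(x),\quad c_{k+2j-1}=x_j^{k+2j-1},\quad c_{k+2j}=x_j^{k+2j},\quad c_{3k+1}=c_{3k+2}=\chi_0(x).$$
Define
$$F(x)(\theta)=\frac1{2\pi}\Big\{1+2\tau'\operatorname{Re}\sum_{l=1}^{3k+2}c_l(x)e^{-\mathrm il\theta}\Big\},$$
with $\tau'>0$ so small that $F$ is positive on $B_{6k}$. Then $m_l(F(x))=\tau'c_l(x)$, and (4) holds. At every $x$ two consecutive moments are nonzero, so $F(x)\in\mathcal P$.

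For small $\tau$, the common zeros of $c_1,\dots,c_k$ lie in the interior of $B_{1/2}$. They solve $x_j^j=\tau$ and are nondegenerate. The map $u\mapsto x(u)$ is a submersion at their preimages. Hence the model is in $\mathcal F_k$. ∎

**Proof of Theorem 3.1(c).** Let $\mathcal G$ be the set of $f\in\mathcal F$ such that $\mathcal M_n(T,f,\eta)=o(\psi(\delta_n))$ for some $\eta>0$. It is open, and it is invariant under rotations because $T$ is equivariant. We must show that it is not dense. Suppose that it is, and put
$$\Omega=\{f_u:f\in\mathcal G,\ u\text{ an interior point of }\mathbb U\}.$$
This set is rotation invariant. It is open in $\mathcal P$, because a small mean-zero function of $\theta$ can be added to any member of $\mathcal G$.

*Step 1: for $l\le d$, every continuous $G:S^{l-1}\to\Omega$ extends to a continuous map of the ball into $\Omega$.* By forming convex combinations with the uniform density, extend $G$ to a continuous map $\bar G$ from $\mathbb R^l$ to positive densities that is uniform for $|x|\ge3/2$. Consider $u\mapsto\bar G(2u_1,\dots,2u_l)$. Mollify it in $(u,\theta)$ and approximate the result by some $g\in\mathcal G$, using Lemma A.1.

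The map $x\mapsto g_{(x/2,0)}$ sends the unit ball continuously into $\Omega$. On the sphere it can be made as close to $G$ as we wish. The image of $G$ is compact and $\Omega$ is open, so the segments joining the two maps on the sphere lie in $\Omega$. Thus $G$ is null-homotopic in $\Omega$.

*Step 2: a vortex in $\Omega$.* An orbit gives an equivariant map $S^1\to\Omega$. Since $2k\le d$, we can alternate Step 1 and Lemma A.4(i) to obtain a continuous map $B_{1/2}\to\Omega$ that is equivariant on the boundary. Extend it to be constant along rays outside $B_{1/2}$. Then mollify slightly in $\theta$, and in $x$ with a radial kernel. This gives a smooth $F:B_4\to\Omega$ satisfying (4).

The set $K=\{R_aF(x):a\in\mathbb T,\ x\in B_4\}$ is a compact subset of $\Omega$. Hence there are smooth $f^1,\dots,f^I\in\mathcal G$, interior points $u^1,\dots,u^I$ and radii $\eta_1,\dots,\eta_I$ such that the open balls of radius $\eta_i/4$ about $f^i_{u^i}$ cover $K$, and
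$$\epsilon_n:=\max_i\mathcal M_n(T,f^i,\eta_i)=o(\psi(\delta_n)).$$

*Step 3: a family of vortices.* The rule may behave badly on the image of $F$ itself, so we average over perturbations of $F$. Choose $\varrho>0$ such that the ball of radius $2\varrho$ about each $u^i$ is a coordinate ball in the interior of $\mathbb U$, and
$$\|f^i_{u^i+v}-f^i_{u^i}\|\le\frac{\min_l\eta_l}{4I(k+1)}\qquad\text{for }|v|\le\varrho .$$
Take $\chi_0$ as in part (b). For $1\le j\le k$, let $\chi_j(x)\in[0,1]$ be a smooth function of $|x_j|$ that vanishes near zero and equals one for $|x_j|\ge1/(2\sqrt k)$. At every $x$, at least one of $\chi_0,\dots,\chi_k$ equals one. Put $a_0(x)=0$ and $a_j(x)=\arg x_j$. For $v=(v_{ij})$ with $v_{ij}\in\mathbb R^d$ and $|v_{ij}|\le\varrho$, define
$$F^v(x)=F(x)+\sum_{j=0}^k\sum_{i=1}^I\chi_j(x)\,R_{a_j(x)}\big(f^i_{u^i+v_{ij}}-f^i_{u^i}\big).$$
Each $F^v$ satisfies (4). The formula is smooth in $(v,x,\theta)$, also on the larger range $|v_{ij}|\le2\varrho$.

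Fix $x\in B_4$. Choose $j$ with $\chi_j(x)=1$, put $a=a_j(x)$, and choose $i$ with $\|R_{-a}F(x)-f^i_{u^i}\|<\eta_i/4$. Freeze all components of $v$ except $v_{ij}$. Then
$$R_{-a}F^v(x)=g_{u^i+v_{ij}},\qquad g=f^i+q,\tag{7}$$
where $q$ depends only on $\theta$, has mean zero, and satisfies $\|q\|\le\eta_i/2$. In particular, the $F^v(x)$ lie in $\mathcal P$ and are uniformly bounded.

Now let $x\in B_3$ and $b\in B_1$. Regard
$$t^{-1}R_{-a}\{F^v(x+tb)-F^v(x)\}$$
as a function of $(u^i+v_{ij},\theta)$. Multiply it by a smooth cutoff that equals one for $|v_{ij}|\le\varrho$ and is supported in $|v_{ij}|<2\varrho$. The result is a function $e$ on $\mathbb U\times\mathbb T$ with $\int e_u=0$. Its $C^s$ norm is bounded independently of $x$, $b$, $t\le1$ and the frozen components. For $t=c\delta_n$, Lemma A.2, (7) and equivariance give
$$\int_{|v_{ij}|\le\varrho}D^r\big(T(F^v(x+tb)),T(F^v(x))\big)\,dv_{ij}\le C\epsilon_n .$$
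Integrate over the other components of $v$, and then over $x$ and $b$. By Fubini's theorem, for each large $n$ there is a $v$ with
$$\int_{B_1}\int_{B_3}D^r\big(T(F^v(x+tb)),T(F^v(x))\big)\,dx\,db\le C\epsilon_n=o(\psi(t)).$$
For $r=\infty$, apply Fubini's theorem to the set where the distance exceeds $C\epsilon_n$. In both cases this contradicts Lemma A.5, whose constants do not depend on $v$. ∎

**LEMMA A.6** *For unit vectors $\xi,\xi'\in\mathbb C^k$, $\sup_\theta|S_\xi-S_{\xi'}|\le C|\xi-\xi'|$. For $c_1\le c_2$, the set $\{c_1\le S_\xi\le c_2\}$ has measure at most $2k(c_2-c_1)$.*

*Proof.* The second claim holds because $S_\xi$ is the minimum of $k$ shifted distance functions.

The map $w\mapsto y$ in (1) is a proximal map. It is therefore 1-Lipschitz, and it commutes with permutations and rotations. Its value is characterized by
$$w_i-y_i=\gamma\sum_{j\ne i}\sigma_{ij},\tag{8}$$
where $\sigma_{ij}=-\sigma_{ji}$, $|\sigma_{ij}|\le1$, and $\sigma_{ij}=(y_i-y_j)/|y_i-y_j|$ whenever $y_i\ne y_j$.

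Fix $\xi^0$, and surround its distinct roots by disjoint discs of diameter at most $\gamma$. For $\xi$ near $\xi^0$, the roots form clusters of constant sizes in these discs. The centroid of each cluster is a contour integral, and so is holomorphic in $\xi$. Let $\bar w$ be obtained by replacing each root by the centroid of its cluster.

We claim that $w$ and $\bar w$ give the same $y$; the argument is that used for cluster recovery in [18]. By uniqueness, the solution for $\bar w$ is constant on clusters. Averaging its multipliers over permutations within clusters, we may assume that $\sigma_{ij}=0$ inside each cluster. In a cluster of size $l$, replace these zeros by $(w_i-w_j)/(\gamma l)$, which has modulus at most one. The right side of (8) changes by $w_i-\bar w_i$, which proves the claim. Hence, suitably labelled, $y$ is Lipschitz in $\xi$ near $\xi^0$.

Next,
$$1\le\sum_j|\xi_j|\le(1+\max_i|w_i|)^k-1,$$
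so $\max|w_i|\ge1/(2k)$. By (8), $\max|y_i|\ge1/(4k)$, and therefore $S_\xi\le-\pi$. It follows that $S_\xi(\theta)=\min_i\Gamma(\theta,y_i)$, where
$$\Gamma(\theta,y)=\min\{-\pi,\ \operatorname{dist}(\theta,\arg y)-8\pi k|y|\}.$$
This function is constant for $|y|\le1/(8k)$, so it is Lipschitz in $y\in\mathbb C$, uniformly in $\theta$. Thus $\xi\mapsto S_\xi$ is locally Lipschitz on a compact set, and hence Lipschitz. ∎

**LEMMA A.7** *Let $P$ have density $p\in\mathcal P$. Let $Q$ be a finite signed measure of mass one, and let $\Delta=\sup_I|Q(I)-P(I)|$, the supremum being over all arcs. If $m(Q)\neq0$, then $|P(A(Q))-\alpha|\le k\Delta$. If $m(p)\ne0$, then*
$$D\big(A(Q),T_k(p)\big)\le C\min\{1,\ \Delta/|m(p)|\},$$
*where $C$ depends only on $k$, $\varepsilon$ and positive upper and lower bounds for $p$.*

*Proof.* Write $S_Q$ and $S_P$ for the functions $S_\xi$ built from $Q$ and $P$. By (2),
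$$Q(S_Q<c_Q)\le\alpha\le Q(S_Q\le c_Q).$$
Both sets are unions of at most $k$ arcs, and they have the same $P$-measure. This gives the first claim.

Integration by parts gives $|m(Q)-m(p)|\le C\Delta$. The second claim is therefore trivial if $m(Q)=0$. It is also trivial if $\Delta>1$, because $|m(p)|\le\sqrt k$. In the remaining case, note that $z$ is Lipschitz in $m$ on bounded sets. Also $|z(p)|\ge c|m(p)|$, as one sees by treating $|m_1|\ge\varepsilon/2$ and $|m_1|<\varepsilon/2$ separately. By Lemma A.6,
$$\epsilon:=\sup|S_Q-S_P|\le C\Delta/|m(p)| .$$

The set $A'=\{S_P\le c_Q\}$ satisfies $D(A',A(Q))\le4k\epsilon$. One of $A'$ and $T_k(p)$ contains the other, so
$$D(A',T_k(p))\le\frac{|P(A')-\alpha|}{\min p}\le\frac{k\Delta+4k\epsilon\max p}{\min p}.$$
Adding the two bounds completes the proof. ∎

**Proof of Theorem 3.2.** The first assertion is in Lemma A.1. The bounds below are uniform in $u$ and over $g$ near $f$. Let $P_u$ have density $g_u$.

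Divide the matrix defining $W_i(u)$ by $nh^d$. The smallest eigenvalue of its expectation is bounded below. Indeed, the design density is bounded below, and in the coordinates $\Psi(v_l)/h$ the window contains a reflected copy of $[0,1/2]^d$. Apply Bernstein's inequality to the entries. Outside an event of probability at most $Ce^{-cnh^d}$, which depends only on the covariates,
$$\max_i|W_i(u)|\le C/(nh^d),\qquad\sum_i|W_i(u)|\le C.\tag{9}$$
The loss is bounded, so the exceptional event is negligible.

Condition on covariates satisfying (9). The weights reproduce polynomials of degree $s-1$ in the local coordinates $\Psi$. Taylor's theorem then gives
$$\sup_I\Big|\sum_iW_iP_{U_i}(I)-P_u(I)\Big|\le Ch^s.$$
Next symmetrize, order the $\Theta_i$, and apply the inequalities of Lévy and Khintchine to the partial sums. This gives
$$\mathrm E\sup_I\Big|\sum_iW_i\{1_I(\Theta_i)-P_{U_i}(I)\}\Big|^r\le C\Big(\sum_iW_i^2\Big)^{r/2}\le C(nh^d)^{-r/2}.$$
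So $\Delta=\sup_I|\hat P_u(I)-P_u(I)|$ has conditional $r$th moment at most $C\delta_n^r$. Since $m(\hat P_u)\ne0$ almost surely, Lemma A.7 proves the assertion on coverage. It also gives
$$\mathrm E_gD^r\big(\hat A(u),T_k(g_u)\big)\le C\min\{1,\ \delta_n/|m(g_u)|\}^r.\tag{10}$$

Let $f\in\mathcal F_k$ and $d<2k$. Then $|m(g_u)|\ge c$ for $g$ near $f$, and (10) is $O(\delta_n^r)$. By Lemma A.7, $u\mapsto T_k(g_u)$ is Lipschitz. Evaluate $\hat A$ at the nearest point of a grid of mesh $\delta_n$. The expected supremum loss of this estimator is at most
$$C\delta_n+C(\delta_n^{-d}\delta_n^{r})^{1/r}$$
for every finite $r$. This proves the claim for the supremum norm.

Now let $d\ge2k$. Near each zero of $m(f_u)$, append $d-2k$ coordinate functions to obtain a map with invertible derivative. On a small convex neighbourhood, this map and all its small $C^1$ perturbations are uniformly bi-Lipschitz. Finitely many such neighbourhoods cover the zeros, and outside them $|m(g_u)|\ge c$. Therefore
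$$\operatorname{vol}\{u:|m(g_u)|\le t\}\le Ct^{2k}\qquad(t>0).$$
Splitting according to the dyadic size of $|m(g_u)|/\delta_n$, the integral of (10) is at most
$$C\sum_{j\ge0,\ 2^j\delta_n\le2\sqrt k}2^{-jr}(2^j\delta_n)^{2k}=O(\psi(\delta_n)).\qquad∎$$

**Proof of (5).** Take $h=n^{-1/(2s+d+1)}$. Let $K_h$ be supported in $[-h,h]$ and bounded by $C/h$, with integral one and vanishing moments of orders $1,\dots,s-1$. Let $\hat f_u(\theta)$ be $\sum_iW_i(u)K_h(\Theta_i-\theta)$, truncated to $[0,n]$.

Under (9), the conditional bias of the sum is $O(h^s)$. For $r\ge2$, Rosenthal's inequality bounds its centred $r$th moment by
$$C(nh^{d+1})^{-r/2}+C(nh^{d+1})^{1-r}=O(h^{rs}).$$
Truncation does not increase the error for large $n$, and the exceptional event contributes $O(n^re^{-cnh^d})$. Smaller $r$ follow from Jensen's inequality. ∎

**Proof of Theorem 3.4.** By ii), $\rho$ has a nonzero Fourier coefficient at some $j\ge2$. Let $p=(1+\frac12\cos j\theta)/2\pi$. Then $L_p$ is a nonconstant sinusoid with $j$ equally spaced minimizers $a_1,\dots,a_j$. Call the open arcs of half-length $\pi/(2j)$ about them the *wells*.

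By i), each $R_{a_i}\rho-R_{a_l}\rho$ with $i\ne l$ is a nonzero function of mean zero. Hence there is a smooth mean-zero $q$ for which the numbers $L_q(a_i)$ are distinct. Let $0\le\lambda\le1$ be smooth on the first factor of $\mathbb U$, zero on $[-1/2,-1/4]$ and one on $[1/4,1/2]$. Put
$$f^\sharp_u=p+\tau\{(1-\lambda(u_1))\,q+\lambda(u_1)R_{2\pi/j}\,q\}.$$

For small $\tau>0$, all minimizers of $L_{f^\sharp_u}$ lie in the wells. Where $\lambda=0$ they lie in the well with the least $L_q(a_i)$, and where $\lambda=1$ they lie in the next well. These properties amount to strict inequalities between minima over compact sets. They therefore hold on the set $\mathcal O$ of all members of $\mathcal F$ that are uniformly close enough to $f^\sharp$. This set is open, and it is nonempty by Lemma A.1.

Given $f\in\mathcal O$, take a smooth $g\in\mathcal O$ within $\eta/2$ of $f$. Write $u+t$ for a shift of the first coordinate. Put $e_u=\chi(u_1)(g_{u+t}-g_u)/t$, where $\chi$ is smooth, equal to one on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$.

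Fix $u_2,\dots,u_d$ and $t\le1/4$. Start from any $u_1\in[-1/2,-1/2+t)$ and move in steps of length $t$ until $[1/4,1/2]$ is reached. At some step the midpoint of $T(g_u)$ changes well. At that step $D(T(g_{u+t}),T(g_u))\ge c$, by Lemma A.3 with $k=1$. Different starting points give disjoint sequences, so
$$\int_{\mathbb U} D^r\big(T(g_u+te_u),T(g_u)\big)\,du\ge ct .$$
Lemma A.2 with $t=c\delta_n$ completes the proof. ∎
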